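\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgd}{\textsf{DP-Clipped-SGD}}

\title{\bf Differentially Private Optimization with Arbitrary Clipping Level:\\ Tight Query Complexity for Smooth Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
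Private training releases stochastic gradients that are clipped at a level $\lambda$ and perturbed by Gaussian noise of standard deviation $\mu\lambda$. We determine how many such releases are needed to minimize an $L$-smooth convex function on $\R^d$ to accuracy $\epsilon$, with high probability and under heavy-tailed noise, from initial distance $R$. For every $\lambda>0$, for accuracies above a constant multiple of the clipping bias floor, and for polynomially large $d$, the answer is
\[
\Theta\Big(\mu^2d\,\big(\sqrt{LR^2/\epsilon}+\lambda^2R^2/\epsilon^2\big)\Big),
\]
with no logarithmic gap. The upper bound comes from an accelerated method, and the lower bound holds for all randomized methods. Privacy therefore multiplies Nesterov's complexity by $\mu^2d$, even when a small clipping level makes the injected noise arbitrarily small. The earlier guarantee for \sgd{} is informative only for $\lambda>3LR$ and needs at least of order $\mu^2d\,(LR^2/\epsilon)^2$ releases. We also give a sharp analysis of that method at every $\lambda$. Its complexity has $LR^2/\epsilon$ in place of the square root above.
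\end{abstract}

\section{Introduction}

Stochastic gradient methods are usually made differentially private (DP) in two steps: each sampled gradient is clipped to norm $\lambda$, and Gaussian noise proportional to $\lambda$ is added \citep{abadi}. The privacy guarantee is governed by the ratio $\mu$ of the noise scale to $\lambda$. The level itself is left to the user, and a smaller level means less injected noise.

Clipping also gives high-probability convergence when the sampling noise is heavy-tailed \citep{gorbunov,sadiev}. \citet{khah} brought the two uses together by analyzing \sgd{} with a prescribed level, and they asked whether their bounds are tight. Their convex theorem counts the shrinkage of the true gradient as bias. As a result, it improves on the starting point only if $\lambda>3LR$, and such a large level forces a large amount of noise.

Small levels raise a difficulty of their own, because a clipped gradient may carry nothing but a direction. Exact gradients with additive Gaussian noise allow acceleration, and the noise costs an additive term \citep{lan}. Exact directions, supplemented by comparisons of function values, also allow acceleration \citep{richtarik}. A private method faces clipping and noise together, which leads to our question:
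\begin{center}
\emph{What is the best convergence guarantee obtainable from clipped and privatized gradients\\ when the clipping level is arbitrary?}
\end{center}

\paragraph{Our contribution.} Put $N=\sqrt{LR^2/\epsilon}$ and $S=\lambda^2R^2/\epsilon^2$. We show that, in high dimension and above the bias floor, the optimal number of queries is $\Theta(\mu^2d(N+S))$ for every $\lambda>0$.

The main step is an $\Omega(\mu^2dN)$ lower bound for all randomized methods. It holds without sampling noise, and even when the clipping level is chosen adaptively. We match it with an accelerated method that uses the same mechanism as \sgd{} and returns its final point. For \sgd{} itself, we strengthen the convex theorem of \citet{khah} in every dimension and show that the high-dimensional complexity is $\Theta(\mu^2d(N^2+S))$. The dependence on smoothness thus goes from $N^4$ to $N^2$ for the same algorithm, and then to the optimal $N$.

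\section{Technical Preliminaries}

We study the problem $\min_{x\in\R^d}\{f(x):=\EE_{\xi}f_\xi(x)\}$. It has a minimizer $x^\star$, and we are given $x^0$ and $R>0$ with $\|x^0-x^\star\|\le R$. We write $\Delta(x)=f(x)-f(x^\star)$, and $B_r(x)$ for a closed Euclidean ball.

\paragraph{Assumptions.} Below, $Q$ is a ball centered at $x^\star$.

\begin{assumption}\label{a:f}
On $Q$, the function $f$ is convex and $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:n}
For some $\sigma\ge0$ and $\alpha\in(1,2]$, every $x\in Q$ satisfies $\EE\nabla f_\xi(x)=\nabla f(x)$ and $\EE\|\nabla f_\xi(x)-\nabla f(x)\|^\alpha\le\sigma^\alpha$.
\end{assumption}

\paragraph{Oracle and type of guarantee.} Let $u_\lambda(g)=g/\max\{\lambda,\|g\|\}$, so that $\lambda u_\lambda(g)$ is $g$ clipped at level $\lambda$. A \emph{query} at $x$ returns
\begin{equation}\label{oracle}
\widetilde g=\lambda u_\lambda(\nabla f_\xi(x))+\omega,\qquad \omega\sim\mathcal N(0,\sigma_\omega^2I_d),\qquad \sigma_\omega=\mu\lambda,
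\end{equation}
with fresh independent $\xi$ and $\omega$. We call $\widetilde g/\lambda$ the \emph{normalized reply}.

A \emph{$K$-query method} chooses queries $x^0,\dots,x^{K-1}$ and an output $x^K$ anywhere in $\R^d$, as measurable functions of a random seed and the earlier replies. Our lower bounds also allow the first query to differ from the given starting point. A method \emph{with adaptive levels} chooses the level of each query in the same way, with $\mu$ held fixed.

Let $K^\star(\epsilon,\beta)$ be the least $K$ for which some $K$-query method with level $\lambda$ achieves $\PP\{\Delta(x^K)\le\epsilon\}\ge1-\beta$ on all problems that satisfy both assumptions with $Q=B_{3R}(x^\star)$. Throughout,
\begin{gather*}
\Lambda=\max\{\lambda,\sigma\},\qquad B=\frac{\sigma^\alpha}{\Lambda^{\alpha-1}},\qquad N=\sqrt{\frac{LR^2}{\epsilon}},\qquad S=\frac{\lambda^2R^2}{\epsilon^2},\\
\ell=\ln(e/\beta),\qquad \ell'=\ln(10^5N/\beta),
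\end{gather*}
where $\epsilon>0$ and $\beta\in(0,1]$. Hidden constants are absolute unless we say otherwise.

\paragraph{Privacy.} A mechanism is $(\varepsilon_{\rm p},\delta)$-DP if replacing one record can raise the probability $p$ of an output event to at most $e^{\varepsilon_{\rm p}}p+\delta$. The clipped gradient has sensitivity $2\lambda$. For $\varepsilon_{\rm p},\delta\in(0,1)$, the choice $\mu=3\sqrt{\ln(1.25/\delta)}/\varepsilon_{\rm p}$ therefore makes each reply private \citep[Theorem 3.22]{dwork}. If each record is used once, the whole transcript has the same guarantee, and $K$ is the sample size. All our comparisons are made at equal $\mu$.

\section{Related Work}

\paragraph{Clipping in private learning.} \citet{koloskova} identified the bias caused by a fixed level, in expectation and under bounded variance. The closest work to ours is \citet{khah}, which we discuss after Corollary~\ref{c:sgd}. \citet{belay} use the clipping lemma of that paper to analyze correlated noise and decaying levels.

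\paragraph{High-probability bounds and acceleration.} The analyses of \citet{gorbunov}, \citet{sadiev} and \citet{nguyen} tune the level to the problem and the horizon. \citet{elbakkali} allow the true gradient to be clipped by absorbing part of the bias into the progress term. \citet[Theorems 5.4 and 5.5]{nekrasova} treat clipped SGD at every level, obtain the bias scale $B$, and show that the resulting neighborhood is unavoidable. These results concern methods without injected noise. We claim no novelty for the floor $RB$, and Lemma~\ref{l:clip} is a variant of the absorption idea.

\citet{richtarik} accelerate from gradient directions by using line and plane searches based on exact comparisons, which \eqref{oracle} does not provide. Our method couples a gradient step with a mirror step, following \citet{nesterov} and \citet{allenzhu}. It replaces the searches by one test on a noisy inner product.

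\paragraph{Lower bounds.} Statistical terms such as $\mu^2dS$ are standard for Gaussian and locally private oracles \citep{raginsky,duchi,acharya}. \citet{menart} prove lower bounds for private oracles on non-smooth losses, with a construction related to that of \citet{marsden}. Their bound for smooth losses rests on mean estimation.

From these two papers we take the idea of combining Nemirovski's chain with a hidden subspace, so that each new useful direction costs of order $d$ units of information. The smoothing and the radial term follow \citet{guzman} and \citet{diakonikolas}. Tracking correlations with planted vectors through likelihood ratios appears in \citet{simchowitz}. The new issue in our setting is that a smooth penalty only attenuates the signal of the chain and does not hide it. We control the resulting leakage with a log-determinant potential of the kind used for linear bandits \citep{abbasi}.

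\section{Main Results}

\paragraph{The unmodified method.} \sgd{} is the iteration $x^{t+1}=x^t-\gamma\widetilde g_t$, where $\widetilde g_t$ is the reply at $x^t$.

\begin{theorem}[\sgd{} at every clipping level]\label{t:sgd}
Let Assumptions~\ref{a:f} and~\ref{a:n} hold with $Q=B_{2R}(x^\star)$. Let $K\ge1$, $\lambda>0$ and
\begin{equation}\label{step}
0<\gamma\le\min\left\{\frac{R}{12\lambda\ell},\ \frac{R}{6\sigma_\omega\sqrt{K(d+\ell)}}\right\}.
\end{equation}
Put $\chi=0$ if $\gamma\lambda\le\Lambda/(6L)$, and $\chi=1$ otherwise. With probability at least $1-\beta$,
\begin{equation}\label{sgdbound}
\min_{0\le t<K}\Delta(x^t)\le\max\left\{62RB+10\chi L\gamma^2\lambda^2,\ \frac{9\Lambda R^2}{\gamma\lambda K},\ \frac{162LR^4}{\gamma^2\lambda^2K^2}\right\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{c:sgd}
Take the largest $\gamma$ that satisfies \eqref{step} and $\gamma\lambda\le\max\{\Lambda/(6L),R/\sqrt K\}$. Then the right side of \eqref{sgdbound} is at most
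\[
62RB+\cO\left(\frac{LR^2}{K}+\Lambda R\kappa+LR^2\kappa^2\right),\qquad \kappa=\mu\sqrt{\frac{d+\ell}{K}}+\frac{\ell}{K}.
\]
If $\min\{1,\mu^2\}\,d\ge\ell$ and $3000RB\le\epsilon\le LR^2$, then $\cO(\mu^2d(N^2+S))$ iterations give accuracy $\epsilon$.
\end{corollary}

\paragraph{Comparison with \citet{khah}.} Their Theorem 4.1, with the constants of their Theorem C.2, gives the bound $\frac{4R^2}{\gamma(K+1)}+\frac{64LR^4}{\lambda^2\gamma^2(K+1)^2}$. Its step-size conditions imply $28\gamma(K+1)\zeta_\lambda\le R$, where $\zeta_\lambda=\max\{0,2LR-\lambda/2\}$. For $\lambda\le3LR$ the bound is therefore at least $56LR^2$, whereas $\Delta(x^0)\le LR^2/2$. For $\lambda>3LR$, their condition involving $\sigma_\omega$ requires $K=\Omega(\mu^2dS)$, and $S>9N^4$.

Theorem~\ref{t:sgd} has the same assumptions. It removes $\zeta_\lambda$, and it replaces the product $d\ln(K/\beta)$ by the sum $d+\ell$.

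\paragraph{Acceleration.} Algorithm~\ref{alg} halves the error in each phase. It does not need to know $\sigma$ or $\alpha$. It returns a specific point, so no privacy budget is spent on selecting a best iterate.

\begin{algorithm}[t]
\caption{Accelerated method for the oracle \eqref{oracle}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0$, $L$, $R$, $\lambda$, $\mu$, accuracy $\epsilon$, failure probability $\beta$
\STATE $y\gets x^0$; let $J\ge0$ be the least integer with $2^J\epsilon\ge LR^2/2$
\FOR{$j=J-1,\dots,0$}
\STATE $E\gets2^j\epsilon$,\quad $\tau\gets\frac1{90}\sqrt{E/(LR^2)}$,\quad $\rho\gets R\sqrt\tau$,\quad $\nu\gets\min\{\frac19,\frac{E}{11000\rho\lambda}\}$
\STATE $m\gets\lceil\nu^{-2}(16\mu^2d+72(1+\mu^2)\ell'/\tau)\rceil$,\quad $z\gets x^0$
\FOR{$\lceil37/\tau\rceil$ iterations}
\STATE $x\gets(1-\tau)y+\tau z$; let $\bar Y$ be the mean of $m$ normalized replies at $x$
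\STATE $v\gets\bar Y/\max\{\nu,\|\bar Y\|\}$,\quad $s\gets\ip{v}{z-y}$,\quad $q\gets\max\{\rho,-s\}$
\STATE $z\gets$ the projection of $z-(\rho^2/q)v$ onto $B_R(x^0)$
\STATE if $s\le2\rho$, set $y\gets x-8\tau\rho v$; otherwise keep $y$
\ENDFOR
\ENDFOR
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accelerated upper bound]\label{t:acc}
Let Assumptions~\ref{a:f} and~\ref{a:n} hold with $Q=B_{3R}(x^\star)$. Let $\lambda>0$ and $3000RB\le\epsilon\le LR^2$. The output of Algorithm~\ref{alg} satisfies $\Delta(y)\le\epsilon$ with probability at least $1-\beta$. The number of queries is deterministic and is
\[
\cO\Big(\big(\mu^2d+(1+\mu^2)N\ell'\big)(N+S)\Big).
\]
\end{theorem}

\paragraph{Lower bounds.} All our hard problems satisfy both assumptions on the whole of $\R^d$. Part (a) below is the main result. Parts (b)--(d) use standard constructions.

\begin{theorem}[Lower bounds for all methods]\label{t:low}
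There are absolute constants $c_0,C_0>0$ such that the following holds for $\mu>0$ and $\epsilon\le c_0LR^2$. In each case below, every $K$-query method has $\PP\{\Delta(x^K)>\epsilon\}>1/10$ on some problem.
\begin{enumerate}
\item[(a)] $K\le c_0\mu^2dN$ and $d\ge C_0N^7\ln((2+\mu)d)$.
\item[(b)] $K\le\mu^2dS/200$.
\item[(c)] $\epsilon<RB/64$, with $K$ arbitrary.
\item[(d)] $\mu\ge1$, $\epsilon\le\sigma R/10$ and $K\le\frac{\mu^2d}{16}\big(\frac{\sigma R}{10\epsilon}\big)^{2\alpha/(\alpha-1)}$.
\end{enumerate}
The problems in (a) and (b) have no sampling noise. Parts (a) and (d) also hold for methods with adaptive levels.
\end{theorem}

\begin{corollary}[Tight complexity]\label{c:main}
Let $\mu>0$, $\beta\le1/10$, $\epsilon\le c_0LR^2$ and
\[
d\ge\max\big\{C_0N^7\ln((2+\mu)d),\ (1+\mu^{-2})N\ell'\big\}.
\]
For every $\lambda>0$, we have $K^\star(\epsilon,\beta)=\infty$ if $\epsilon<RB/64$, and
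\[
K^\star(\epsilon,\beta)=\Theta\left(\mu^2d\left(\sqrt{\frac{LR^2}{\epsilon}}+\frac{\lambda^2R^2}{\epsilon^2}\right)\right)\qquad\text{if }\epsilon\ge3000RB.
\]
If moreover $\mu\ge1$ and $\epsilon\le\sigma R/10$, the optimal complexity with adaptive levels is
\[
\Theta\Big(\mu^2d\big(N+(\sigma R/\epsilon)^{2\alpha/(\alpha-1)}\big)\Big),
\]
with constants depending only on $\alpha$. It is attained at the fixed level $\lambda=\sigma(3000\sigma R/\epsilon)^{1/(\alpha-1)}$.
\end{corollary}

This follows by combining Theorems~\ref{t:acc} and~\ref{t:low}. For the last claim, the stated level gives $3000RB=\epsilon$ and $\sqrt S=3000^{1/(\alpha-1)}(\sigma R/\epsilon)^{\alpha/(\alpha-1)}$.

The next result shows that Corollary~\ref{c:sgd} is sharp. No choice of step-size makes \sgd{} optimal when $S\ll N^2$.

\begin{proposition}\label{p:sgd}
There are absolute constants $c_1,C_1>0$ such that the following holds. Let $\epsilon\le c_1LR^2$, $\mu^2d\ge4$, $1\le K\le c_1\mu^2d(N^2+S)$ and $d\ge C_1\ln(2K)$. For every $\gamma>0$ there is a problem on which \sgd{} has $\min_{t\le K}\Delta(x^t)>\epsilon$ with probability at least $1/2$.
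\end{proposition}

\begin{table}[t]
\centering
\caption{Queries needed for accuracy $\epsilon\ge3000RB$, under the hypotheses of Corollary~\ref{c:main}.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Clipping level & Point evaluated & Queries\\
\midrule
\citet{khah} & needs $\lambda>3LR$ & best iterate & at least order $\mu^2d(N^4+S)$\\
Corollary~\ref{c:sgd} & any & best iterate & $\cO(\mu^2d(N^2+S))$\\
Theorem~\ref{t:acc} & any & final point & $\cO(\mu^2d(N+S))$\\
Theorem~\ref{t:low} & any & any output & $\Omega(\mu^2d(N+S))$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects these bounds. The polynomial gains occur for $\lambda\ll LR$. For $\lambda\ge4LR$ the term $S$ dominates, and Theorem~\ref{t:low}(b) shows that the leading privacy term of \citet{khah} was already optimal up to a logarithm.

\begin{proof}[Proof sketch]
The mean of a normalized reply is $c(\nabla f+b)$, where $\|b\|\le3B$ and $c>0$ is unknown. Theorem~\ref{t:sgd} follows from this and an exponential supermartingale. In Algorithm~\ref{alg}, the progress of $y$ is proportional to an unknown scale, and the progress of $z$ is inversely proportional to it. Their sum is therefore bounded below at every scale.

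For Theorem~\ref{t:low}(a), we add to a smoothed chain a steep quadratic on a hidden subspace of dimension about $d/2$. At a query far from the kernel of the quadratic, clipping attenuates the signal of the chain. To query close to the kernel in a new direction, the method must acquire information about the subspace, and a log-determinant measures this cost. We show that the squared correlation with the $j$-th link stays below roughly $2^{-j}\exp(\cO(K/(\mu^2d)))$, down to a negligible threshold. Reaching a link of index $\Theta(N)$ then takes $\Omega(\mu^2dN)$ queries.
\end{proof}

\section{Conclusion}

We determined the high-dimensional complexity of smooth convex optimization from clipped and privatized gradients, up to absolute constants and at every clipping level. We also located \sgd{} relative to this optimum.

The constants are large, and we did not optimize the dimension requirement in Theorem~\ref{t:low}(a). The optimal smoothness term in low dimension remains open, and we do not treat non-convex objectives. The lower bounds concern the oracle \eqref{oracle}. They do not cover mechanisms that recenter gradients before clipping, release other statistics, or correlate the noise across steps.

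\appendix

\section{Notation Table and Auxiliary Facts}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$u_\lambda(g)$ & clipped vector divided by $\lambda$\\
$\mu$ & noise multiplier $\sigma_\omega/\lambda$\\
$\Lambda$, $B$ & $\max\{\lambda,\sigma\}$ and the bias scale $\sigma^\alpha/\Lambda^{\alpha-1}\le\Lambda$\\
$N$, $S$ & $\sqrt{LR^2/\epsilon}$ and $\lambda^2R^2/\epsilon^2$\\
$\ell$, $\ell'$ & $\ln(e/\beta)$ and $\ln(10^5N/\beta)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Auxiliary facts.} We use the following standard facts.
\begin{enumerate}
\item[(F1)] Assumption~\ref{a:f} implies $\|\nabla f(x)\|^2\le2L\Delta(x)$ on $Q$. Indeed, the gradient flow from an interior point $x$ stays in $Q$ by convexity, and its gradient norm at time $t$ is at least $e^{-Lt}\|\nabla f(x)\|$. Integrate the square, and extend to the boundary by continuity.
\item[(F2)] For a standard Gaussian $G\in\R^k$, $b\in\R^k$ and $t<1/2$,
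\[
\EE e^{t\|b+G\|^2}=(1-2t)^{-k/2}e^{t\|b\|^2/(1-2t)}.
\]
For $u>0$, $\PP\{\|G\|>\sqrt k+\sqrt{2u}\}\le e^{-u}$. A standard Gaussian $k\times d$ matrix with $k\le d$ has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$.
\item[(F3)] The mean of $m$ independent vectors in the unit ball is within $(1+\sqrt{2u})/\sqrt m$ of its expectation with probability at least $1-e^{-u}$, by McDiarmid's inequality.
\item[(F4)] If $v$ is uniform on $\{\pm d^{-1/2}\}^d$ and $\|r\|\le1$, Hoeffding's lemma gives $\PP\{\ip vr\ge a\}\le e^{-da^2/2}$ for $a\ge0$, and $\EE e^{d\ip vr^2/4}\le\sqrt2$.
\end{enumerate}

\begin{lemma}[Change of measure]\label{l:com}
Let $\vartheta$ have the same law under $\PP$ and $\QQ$. Given $(\vartheta,Y_0,\dots,Y_{s-1})$, let $Y_s$ have law $\mathcal N(p_s,\mu^2I)$ under $\PP$ and $\mathcal N(p'_s,\mu^2I)$ under $\QQ$, where $p_s,p'_s$ are functions of these variables. Put $V_t=\mu^{-2}\sum_{s<t}\|p_s-p'_s\|^2$. Every nonnegative function $Z$ of $(\vartheta,Y_0,\dots,Y_{t-1})$ satisfies
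\[
\EE_\PP\big[Ze^{-V_t/2}\big]\le(\EE_\QQ Z^2)^{1/2}.
\]
In particular, if $V_t\le\bar V$ surely, then $\PP(\cE)\le(e^{\bar V}\QQ(\cE))^{1/2}$ for every event $\cE$ determined by these variables.
\end{lemma}
\begin{proof}
The likelihood ratio is $e^{U-V_t/2}$, where $U=\mu^{-2}\sum_{s<t}\ip{p_s-p'_s}{Y_s-p'_s}$. Successive conditioning gives $\EE_\QQ e^{2U-2V_t}=1$. Apply the Cauchy--Schwarz inequality to $\EE_\QQ[Ze^{U-V_t}]$.
\end{proof}

\section{Bias and Variance of the Clipped Estimator}

For vectors $X,g$, put $W=\max\{\lambda,\|X\|\}$ and $M_0=\max\{\lambda,\|g\|\}$. Since $|W-M_0|\le\|X-g\|$ and $\|X\|\le W$,
\begin{equation}\label{lip}
\Big\|u_\lambda(X)-\frac X{M_0}\Big\|\le\frac{\|X-g\|}{M_0},\qquad \|u_\lambda(X)-u_\lambda(g)\|\le\frac{2\|X-g\|}{M_0}.
\end{equation}

\begin{lemma}\label{l:clip}
Let $\EE X=g$ and $\EE\|X-g\|^\alpha\le\sigma^\alpha$. Put $Y=u_\lambda(X)$ and $M=\max\{\Lambda,\|g\|\}$. There are $c\in[\frac2{3M},\frac2M]$ and $b\in\R^d$ such that
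\[
\EE Y=c(g+b),\qquad \|b\|\le3B,\qquad \EE\|Y-g/M\|^2\le6cB.
\]
\end{lemma}
\begin{proof}
It suffices to find $c$ in the stated interval with $\|\EE Y-cg\|\le2B/M$, and to show $\EE\|Y-g/M\|^2\le4B/M$. If $M=\sigma$, then $B=M$ and both bounds are immediate with $c=1/M$.

Otherwise $M=M_0$. Put $r=\|X-g\|/M$, so that $\EE r^\alpha\le(\sigma/M)^\alpha\le B/M$. By \eqref{lip}, $\|Y-g/M\|^2\le4\min\{1,r^2\}\le4r^\alpha$, which gives the second bound.

Let $w=1/W$ if $r\le1/2$, and $w=1/M$ otherwise. Then $w\in[\frac2{3M},\frac2M]$. Consider the vector $Y-wg-(X-g)/M$. For $r\le1/2$ it equals $(1/W-1/M)(X-g)$ and has norm at most $2r^2$. For $r>1/2$ it equals $Y-X/M$ and has norm at most $r$. In both cases the norm is at most $2r^\alpha$. Take expectations and set $c=\EE w$.
\end{proof}

\section{Missing Proofs: \sgd}

\begin{proof}[Proof of Theorem~\ref{t:sgd}]
Put $h=\gamma\lambda$, $\theta=\ell/R^2$ and $D_t=\|x^t-x^\star\|^2$. Condition on the past, and suppose that $D_t\le4R^2$. Use the notation of Lemma~\ref{l:clip} at $x^t$, and write $\Delta=\Delta(x^t)$. The vector $a=x^t-x^\star-hY$ has norm at most $3R$, and $D_{t+1}=\|a-\gamma\omega\|^2$.

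\paragraph{Injected noise.} Let $k_0=2\theta\gamma^2\sigma_\omega^2$. By \eqref{step}, $k_0\le1/2$ and $18k_0(d+\ell)\le\theta R^2/K$. Hence (F2) gives
\[
\EE_\omega e^{\theta D_{t+1}}\le\exp\big(k_0d+(1+2k_0)\theta\|a\|^2\big)\le\exp\big(\theta\|a\|^2+\theta R^2/K\big).
\]

\paragraph{Sampling noise.} As a function of $Y$ on the unit ball, $U=\theta\|a\|^2$ is Lipschitz with constant $6\theta hR\le1/2$. Thus $|U-\EE U|\le1$ and
\[
\operatorname{Var}U\le(6\theta hR)^2\cdot6cB\le18\theta hcRB.
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\EE e^U\le\exp(\EE U+18\theta hcRB)$.

\paragraph{Drift.} Lemma~\ref{l:clip} gives $\EE\|Y\|^2\le3c\|g\|^2/M+12cB$. By convexity and $h\le R/12$,
\[
\EE\|a\|^2\le D_t+hc\big(-2\Delta+13RB+3h\|g\|^2/M\big).
\]
If $\chi=0$, then (F1) gives $3h\|g\|^2/M\le6hL\Delta/\Lambda\le\Delta$. In all cases, $3h\|g\|^2/M\le3h\sqrt{2L\Delta}\le\Delta+5Lh^2$. Altogether,
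\begin{equation}\label{mgf}
\EE e^{\theta D_{t+1}}\le\exp\Big(\theta\big[D_t+R^2/K-hc(\Delta-31RB-5\chi Lh^2)\big]\Big).
\end{equation}

\paragraph{Stopping.} Let $\bar\epsilon$ be the right side of \eqref{sgdbound}. If $\Delta>\bar\epsilon$, then
\[
hc(\Delta-31RB-5\chi Lh^2)\ge\frac{hc\Delta}2\ge\frac{h\Delta}{3\max\{\Lambda,\sqrt{2L\Delta}\}}\ge\frac{3R^2}K.
\]
Let $T$ be the first $t$ at which $D_t>4R^2$, or $\Delta(x^t)\le\bar\epsilon$, or $t=K$. By \eqref{mgf}, the process $\exp(\theta(D_t+2R^2t/K))$ stopped at $T$ is a supermartingale. Its initial value is at most $e^\ell$. Markov's inequality gives $D_T+2R^2T/K<2R^2$ with probability at least $1-e^{-\ell}\ge1-\beta$. On this event $T<K$ and $D_T<4R^2$, so $\Delta(x^T)\le\bar\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sgd}]
If $\chi=1$, then $h\le R/\sqrt K$. Hence $\chi Lh^2\le LR^2/K$. Also,
\[
\frac1{hK}\le\min\Big\{\frac{6L}{\Lambda K},\frac1{R\sqrt K}\Big\}+\frac{12\kappa}R.
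\]
Substitution in \eqref{sgdbound} proves the first claim. Under the additional hypotheses, $K\ge\mu^2d$ implies $\kappa\le3\sqrt{\mu^2d/K}$. If $\Lambda>\lambda$, then $\Lambda=B$, so in all cases $\Lambda R/\epsilon\le\max\{1,\sqrt S\}$. The second claim follows because $N\ge1$ and $\mu^2d\ge1$.
\end{proof}

\section{Missing Proofs: Accelerated Method}

In every phase $\tau\le1/64$, so $\rho\le R/8$. We always have $z\in B_R(x^0)$. By induction $x,y\in B_{2R}(x^0)\subseteq Q$, since $(1-\tau)2R+\tau R+8\tau\rho\le2R$. In particular, $z-y$ and $x-x^\star$ have norm at most $3R$.

In a given iteration, apply Lemma~\ref{l:clip} at $x$ and write $\bar Y=c(g+b)+e$, where $g=\nabla f(x)$. Call the iteration \emph{good} if
\begin{equation}\label{good}
\|e\|\le\nu/2,\qquad |\ip e{z-y}|\le\nu\rho/2,\qquad |\ip e{x-x^\star}|\le\nu\rho/2.
\end{equation}
Here $y,z$ are the values at the start of the iteration. We write $y^+,z^+$ for the updated values.

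\begin{lemma}\label{l:phase}
If a phase starts with $\Delta(y)\le2E$ and all its iterations are good, then it ends with $\Delta(y)\le E$.
\end{lemma}
\begin{proof}
Put $\zeta=12RB+48\rho\nu\Lambda+32LR^2\tau^2$. Each summand is at most $E/228$. For the middle one, use the definition of $\nu$ if $\Lambda=\lambda$. Otherwise $\Lambda=B$, and it is at most $RB$. Thus $\zeta\le E/76$.

\paragraph{The direction $v$.} Let $G=\max\{\nu,\|\bar Y\|\}/c$. Then $Gv=g+b+e/c$, $\|v\|\le1$ and $\nu/c\le G$. By \eqref{good},
\begin{equation}\label{dir}
|G\ip vw-\ip gw|\le9RB+G\rho/2\qquad\text{for }w\in\{z-y,\ x-x^\star\}.
\end{equation}
Also $\ip gv\ge G\|v\|^2-3B-G/2$. We claim that
\begin{equation}\label{corr}
\ip gv\ge G/2-3B-6\nu\Lambda.
\end{equation}
This is clear if $\|v\|=1$. Otherwise $G=\nu/c\le3\nu M/2$, and so $\|g\|\le3B+3G/2\le3\Lambda+M/4$. It follows that $M\le4\Lambda$ and $G\le6\nu\Lambda$, which gives \eqref{corr}.

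\paragraph{Progress of $y$.} Suppose $s\le2\rho$. Smoothness, \eqref{corr} and $24\rho\le3R$ give
\begin{equation}\label{desc}
f(y^+)\le f(x)-8\tau\rho\ip gv+32L\tau^2\rho^2\le f(x)-4\tau\rho G+\tau(\zeta-9RB).
\end{equation}
Convexity and \eqref{dir} give $f(x)\le f(y)+\tau\ip g{z-y}\le f(y)+\tau(Gs+G\rho/2+9RB)$. Since $s-7\rho/2\le-q$, we obtain
\begin{equation}\label{primal}
\Delta(y^+)\le\Delta(y)-\tau Gq+\tau\zeta.
\end{equation}
If $s>2\rho$, then $y^+=y$. So no iteration raises $\Delta(y)$ by more than $\tau\zeta$, and all increases in the phase sum to at most $38\zeta\le E/2$. It therefore suffices to show that $\Delta(y)\le E/2$ at some moment of the phase. Assume that this never happens.

\paragraph{Progress of $z$.} We first check that $\Delta(x)\ge E/2-\zeta$. If $s\le2\rho$, this follows from \eqref{desc}. If $s>2\rho$, then \eqref{dir} gives $\ip g{z-y}\ge-9RB$, and smoothness yields
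\[
f(y)\le f(x)+9\tau RB+\tfrac92LR^2\tau^2\le f(x)+\zeta.
\]
Now use $\ip g{x-x^\star}\ge\Delta(x)$, \eqref{dir} and $z-x=(1-\tau)(z-y)$ to get
\[
\ip v{z-x^\star}\ge(1-\tau)s-\frac\rho2+\frac E{4G}.
\]
The projection cannot increase the distance to $x^\star$, and $q\ge\rho$. Hence
\begin{equation}\label{dual}
\frac{\|z^+-x^\star\|^2-\|z-x^\star\|^2}{\rho^2}\le1-\frac2q\ip v{z-x^\star}\le
\begin{cases}-1,&s>2\rho,\\ 4-\dfrac E{2Gq},&s\le2\rho.\end{cases}
\end{equation}
In the first case we used $q=\rho$ and $(1-\tau)s\ge3\rho/2$. In the second we used $(1-\tau)s-\rho/2\ge-3q/2$.

\paragraph{Potential.} Let $\Phi=\|z-x^\star\|^2/\rho^2+18\Delta(y)/(\tau E)$. If $s>2\rho$, then $\Phi$ drops by at least $1$. If $s\le2\rho$, put $p=Gq/E$. By \eqref{primal} and \eqref{dual}, the change of $\Phi$ is at most
\[
4-\frac1{2p}-18p+\frac{18\zeta}E\le4-6+\frac{18}{76}\le-1.
\]
Initially $\Phi\le37/\tau$, so $\Phi\le0$ at the end of the phase. This contradicts $\Delta(y)>E/2$.
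\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:acc}]
Condition on the past before a batch is drawn. For fixed $w$ with $\|w\|\le3R$, the variable $\ip ew$ is centered and sub-Gaussian with variance proxy $9R^2(1+\mu^2)/m$. Each of the last two conditions in \eqref{good} therefore fails with probability at most
\[
2\exp\Big(-\frac{m\nu^2\tau}{72(1+\mu^2)}\Big)\le2e^{-\ell'}.
\]
By (F2) and (F3), except with probability $2e^{-\ell'}$,
\[
\|e\|^2\le\frac{\big(1+\mu\sqrt d+(1+\mu)\sqrt{2\ell'}\big)^2}m\le\frac{4\big(\mu^2d+3(1+\mu^2)\ell'\big)}m\le\frac{\nu^2}4.
\]
In phase $j$ we have $1/\tau=90N2^{-j/2}$, so there are at most $12000N$ iterations in total. All are good except with probability $72000Ne^{-\ell'}\le\beta$. Since $\Delta(x^0)\le LR^2/2\le2^J\epsilon$, repeated use of Lemma~\ref{l:phase} then gives $\Delta(y)\le\epsilon$.

Phase $j$ makes $\cO\big((\mu^2d+(1+\mu^2)N\ell')/(\tau\nu^2)\big)$ queries, and $1/(\tau\nu^2)=\cO(2^{-j/2}N+4^{-j}S)$. Summing over $j$ completes the proof.
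\end{proof}

\section{Missing Proofs: Lower Bounds}

\subsection{Proof of Theorem~\ref{t:low}(a)}

Translate the given starting point to the origin, and put
\[
n=\lfloor N/200\rfloor,\qquad \theta=\frac1{16n^{3/2}},\qquad \eta=\frac\theta{10},\qquad \iota=\frac8d\ln\big(100n^2(K+1)\big),\qquad \iota_*=\frac{\theta^2}{800}.
\]
By taking $c_0$ small, we may assume that $n$ exceeds any given absolute constant and that $K/(\mu^2dn)$ is below any given positive absolute constant. By taking $C_0$ large, we ensure that
\begin{equation}\label{dim}
\iota\Big(1+\frac{25n}{\eta^2}\Big)\le\iota_*,\qquad \ln\big((K+1)(n+1)\big)\le\frac d2,\qquad e^{-d/2}+\frac{16n(n+1)}d\le\frac1{10}.
\end{equation}
The first inequality is the source of the power $N^7$.

\paragraph{Step 1: the hard function.} Let $A$ be a standard Gaussian $k\times d$ matrix with $k=\lfloor d/2\rfloor\ge d/3$. Let $\Pi$ be the orthogonal projection onto its row space. Independently, draw $v_1,\dots,v_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $1\le j\le n$, define
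\begin{align*}
\phi_j(x)&=\max\Big\{\max_{i\le j}\big(\ip{v_i}x-i\theta\big),\ 2\|x\|-4\Big\},\\
F_j(x)&=\min_y\Big\{\phi_j(y)+\frac{\|x-y\|^2}{2\eta}\Big\},\qquad f_j(x)=F_j(x)+\frac{\|\Pi x\|^2}{2\eta}.
\end{align*}
The function $\phi_j$ is convex and $2$-Lipschitz. Its Moreau envelope $F_j$ is therefore convex and $(1/\eta)$-smooth, with $\phi_j-2\eta\le F_j\le\phi_j$. The minimizing point $y$ satisfies $\|x-y\|\le2\eta$ and $\nabla F_j(x)=(x-y)/\eta$.

It follows that $f_n$ is convex and $(2/\eta)$-smooth. Since $f_n(0)\le0$ and $f_n(x)\ge2\|x\|-4-2\eta$, it has a minimizer of norm at most $3$. Thus $f(x)=\frac{LR^2\eta}{18}f_n(3x/R)$, with exact gradients, is an admissible problem for every realization of $A$ and the $v_i$. A gap of $1/(8\sqrt n)$ for $f_n$ corresponds to a gap of $LR^2/(23040n^2)>\epsilon$ for $f$.

Normalized replies for $f$ are normalized replies for $f_n$ at rescaled points and levels, with the same $\mu$. We may therefore consider a method with adaptive levels $\lambda_t$ running on $f_n$. Write $x_0,\dots,x_K$ for its queries and output, and let $\PP$ be the joint law of the problem and the run. It suffices to show that
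\begin{equation}\label{goal}
\PP\big\{f_n(x_K)-\min f_n\ge1/(8\sqrt n)\big\}\ge1/2.
\end{equation}
Averaging then gives a fixed hard problem.

\paragraph{Step 2: clipping attenuates the chain.} For $1\le j<n$ and $t<K$, put
\[
D_j(t)=\big\|u_{\lambda_t}(\nabla f_n(x_t))-u_{\lambda_t}(\nabla f_j(x_t))\big\|\le2.
\]
We claim that
\begin{equation}\label{active}
D_j(t)\ne0\quad\Longrightarrow\quad\|x_t\|\le5\ \text{ and }\ \max_{i\ge j}|\ip{v_i}{x_t}|>\theta/4.
\end{equation}
Let $y$ attain the minimum defining $F_j(x_t)$. If $\phi_n(y)=\phi_j(y)$, then $y$ also attains the minimum defining $F_n(x_t)$, because $\phi_n\ge\phi_j$. In that case $D_j(t)=0$. This equality holds if $\|x_t\|>5$, since then $\|y\|\ge4$ and the radial term dominates. It also holds if the maximum in \eqref{active} is at most $\theta/4$, since then $\ip{v_i-v_j}y\le\theta/2+4\eta<\theta$ for all $i>j$. This proves \eqref{active}.

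If $\|x_t\|\le5$, let $\rho_t$ be the least number of the form $\eta2^l$, $l\in\{0,\dots,n\}$, with $\rho_t\ge3\|\Pi x_t\|$. It exists because $n$ is large. Set $w_t=x_t/\rho_t$ in this case, and $w_t=0$ if $\|x_t\|>5$. Then
\[
\|w_t\|\le5/\eta,\qquad \|\Pi w_t\|\le1/3.
\]
Both gradients in $D_j(t)$ are within distance $2$ of $\Pi x_t/\eta$. If $\|\Pi x_t\|\ge4\eta$, then \eqref{lip} gives $D_j(t)\le16\eta/\|\Pi x_t\|$. For smaller $\|\Pi x_t\|$, the same bound follows from $D_j(t)\le2$. When $\|x_t\|\le5$ we have $\rho_t\le\max\{\eta,6\|\Pi x_t\|\}$, and so $D_j(t)\le96\eta/\rho_t$. Together with \eqref{active} and $\theta=10\eta$, this yields
\begin{equation}\label{mask}
D_j(t)\le40\max_{i\ge j}|\ip{v_i}{w_t}|.
\end{equation}

\paragraph{Step 3: recording new directions.} Define a set $\cT\subseteq\{0,\dots,K-1\}$ recursively. For $t\le K$, put
\[
\Sigma_t=I+\sum_{s\in\cT,\,s<t}w_sw_s^\top,\qquad r_t=\Sigma_t^{-1}w_t,\qquad a_t=\ip{w_t}{r_t},
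\]
and place $t<K$ in $\cT$ if $1+a_t\ge e^{12}$. The objects with index $t$ are functions of $A$ and $x_0,\dots,x_t$ only. The matrix determinant lemma gives
\begin{equation}\label{det}
\ln\det\Sigma_K=\sum_{t\in\cT}\ln(1+a_t)\ge12|\cT|.
\end{equation}
The identity $w_t=\Sigma_tr_t$ gives
\begin{equation}\label{decomp}
w_t=r_t+\sum_{s\in\cT,\,s<t}\ip{w_s}{r_t}w_s,\qquad a_t=\|r_t\|^2+\sum_{s\in\cT,\,s<t}\ip{w_s}{r_t}^2.
\end{equation}

\paragraph{Step 4: three likely events.} In each use of Lemma~\ref{l:com} below, $\vartheta$ consists of $A$, the $v_i$ and the seed, and the $Y_s$ are the normalized replies.

\emph{(i) Geometry.} Let $\bar v=(I-\Pi)\sum_iv_i$. Given $A$, each $\ip{v_i}{\bar v}$ has mean $(d-k)/d\in[1/2,2/3]$. Its variance is at most $(n+1)/d$: the $n$ summands are uncorrelated, the diagonal one has variance at most $2/d$, and each other one has variance at most $1/d$. By Chebyshev's inequality, (F2) and \eqref{dim}, with probability at least $0.9$,
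\[
\|A\|\le3\sqrt d\qquad\text{and}\qquad\ip{v_i}{\bar v}\in[1/4,1]\ \text{ for all }i.
\]
On this event, $x^\circ=-\bar v/\sqrt n$ satisfies $\Pi x^\circ=0$ and $\|x^\circ\|^2=\frac1n\sum_i\ip{v_i}{\bar v}\le1$. Therefore
\begin{equation}\label{minval}
\min f_n\le\phi_n(x^\circ)\le-1/(4\sqrt n).
\end{equation}

\emph{(ii) Information about the chain.} Put $I_j(t)=\frac4{\mu^2d}\sum_{s<t}D_j(s)^2$. With probability at least $0.98$,
\begin{equation}\label{info}
\ip{v_i}r^2\le\big(\iota+I_j(t)\big)\|r\|^2\qquad\text{for all }1\le j<i\le n,\ \ t\le K,\ \ r\in\{x_t,r_t\}.
\end{equation}
To see this, let $\QQ$ be the law under which all replies are generated from $f_j$. Under $\QQ$, the vector $r$ is independent of $v_i$. Take $Z=\exp(d\ip{v_i}r^2/(8\|r\|^2))$, with $Z=1$ if $r=0$. Lemma~\ref{l:com} and (F4) give $\EE_\PP[Ze^{-dI_j(t)/8}]\le2$. By Markov's inequality, one instance of \eqref{info} fails with probability at most $2e^{-d\iota/8}$. There are at most $n^2(K+1)$ instances.

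\emph{(iii) Information about the subspace.} Let $\mathcal I=\{0,\dots,K\}\times\{0,\dots,n\}$ and $m=|\mathcal I|$. For $\mathcal J\subseteq\mathcal I$, let $W_{\mathcal J}$ be the matrix with columns $x_t/(\eta2^l)$, $(t,l)\in\mathcal J$. Define $Z\ge0$ by
\[
Z^2=\sum_{\mathcal J\subseteq\mathcal I}m^{-|\mathcal J|}\det\big(I+W_{\mathcal J}W_{\mathcal J}^\top\big)^{k/2}\exp\big(-\tfrac12\|AW_{\mathcal J}\|_F^2\big).
\]
Let $\QQ$ now be the law under which the replies are pure noise. Then the $x_t$ are independent of $A$. For a fixed matrix $W$, Gaussian integration gives $\EE e^{-\|AW\|_F^2/2}=\det(I+WW^\top)^{-k/2}$. Hence $\EE_\QQ Z^2=(1+1/m)^m\le e$.

Here $V_K\le K/\mu^2$. By Lemma~\ref{l:com} and Markov's inequality, $\ln Z^2\le K/\mu^2+7$ with $\PP$-probability at least $1-e^{-3}$.

\medskip
The three events hold together with probability greater than $1/2$. The rest of the proof is deterministic and takes place on their intersection.

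One term of $Z^2$ has exactly the columns $w_t$, $t\in\cT$. For these columns, $\|Aw_t\|=\|A\Pi w_t\|\le\sqrt d$. Using \eqref{dim} and then \eqref{det}, we get
\[
\frac d6\ln\det\Sigma_K\le\frac K{\mu^2}+7+d|\cT|\le\frac K{\mu^2}+7+\frac d{12}\ln\det\Sigma_K.
\]
By the choice of $c_0$, it follows that
\begin{equation}\label{detbound}
\ln\det\Sigma_K\le\frac{12K}{\mu^2d}+\frac{84}d\le\frac n4,\qquad |\cT|\le n.
\end{equation}

\paragraph{Step 5: propagation along the chain.} For $1\le j<n$ and $t\le K$, put
\[
q_j(t)=\iota+I_j(t)+\max_{i>j}\sum_{s\in\cT,\,s<t}\ip{v_i}{w_s}^2.
\]
By \eqref{decomp}, \eqref{info} and the Cauchy--Schwarz inequality, $\ip{v_i}{w_t}^2\le a_tq_j(t)$ for $i>j$. Consequently,
\begin{equation}\label{rec}
q_j(t+1)\le\big(1+a_t\mathbf 1_{t\in\cT}\big)q_j(t)+\frac{4D_j(t)^2}{\mu^2d}.
\end{equation}
For $j\ge2$, we also have
\begin{equation}\label{two}
D_j(t)^2\le1600\,a_tq_{j-1}(t),\qquad\text{and}\qquad D_j(t)=0\ \text{ if }\ q_{j-1}(t)\le2\iota_*.
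\end{equation}
The first statement follows from \eqref{mask}. For the second, if $\|x_t\|\le5$ and $i\ge j$, then \eqref{info} gives $\ip{v_i}{x_t}^2\le50\iota_*=\theta^2/16$, and \eqref{active} applies.

Define a nondecreasing sequence by $\Gamma_0=1$ and
\[
\Gamma_{t+1}=\Gamma_t\Big(1+a_t\mathbf 1_{t\in\cT}+\frac{12800(1+a_t)}{\mu^2d}\Big).
\]
We prove by induction on $t$ that
\begin{equation}\label{front}
q_j(t)\le\max\{2^{-j}\Gamma_t,\ \iota_*\}\qquad\text{for all }1\le j<n.
\end{equation}
For $t=0$ this holds because $\iota\le\iota_*$. Assume it for all times up to $t$, and fix $j$.

\emph{Case 1: $2^{-j}\Gamma_t\ge\iota_*$.} Then $q_j(t)\le2^{-j}\Gamma_t$. Moreover $D_j(t)^2\le3200(1+a_t)2^{-j}\Gamma_t$. This follows from \eqref{two} if $j\ge2$, and from $D_1(t)\le2$ if $j=1$. Now \eqref{rec} gives $q_j(t+1)\le2^{-j}\Gamma_{t+1}$.

\emph{Case 2: $2^{-j}\Gamma_t<\iota_*$.} Then $j\ge2$, and $q_{j-1}(s)\le2\iota_*$ for all $s\le t$. By \eqref{two}, $I_j(s)=0$ for all $s\le t+1$. Since $w_s$ is a multiple of $x_s$, \eqref{info} gives $\ip{v_i}{w_s}^2\le25\iota/\eta^2$ for $i>j$ and $s\le t$. By \eqref{detbound} and \eqref{dim}, $q_j(t+1)\le\iota(1+25n/\eta^2)\le\iota_*$.

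This proves \eqref{front}.

\paragraph{Step 6: the output.} For $t\in\cT$, the ratio $\Gamma_{t+1}/\Gamma_t$ equals $(1+a_t)(1+12800/(\mu^2d))$. For $t\notin\cT$, it is at most $1+12800e^{12}/(\mu^2d)$. By \eqref{det}, \eqref{detbound} and the choice of $c_0$,
\[
\ln\Gamma_K\le\frac n4+\frac{12800e^{12}K}{\mu^2d}\le\frac n2.
\]
Since $n$ is large, $2^{-(n-1)}\Gamma_K\le2(\sqrt e/2)^n\le\iota_*$. Hence \eqref{front} gives $q_{n-1}(K)\le\iota_*$.

If $\|x_K\|\le5$, then \eqref{info} yields $|\ip{v_n}{x_K}|\le\theta/4$, and so
\[
f_n(x_K)\ge-n\theta-\theta/4-2\eta\ge-2n\theta=-1/(8\sqrt n).
\]
If $\|x_K\|>5$, then $f_n(x_K)>0$. Together with \eqref{minval}, this proves \eqref{goal}. \qed

\subsection{Proof of Theorem~\ref{t:low}(b)--(d)}

The starting point is again the origin. For $s>0$, let $\psi_s(r)=Lr^2/2$ for $0\le r\le s/L$, and $\psi_s(r)=sr-s^2/(2L)$ for $r\ge s/L$. The function $\psi_s(\|\cdot\|)$ is convex, $L$-smooth and $s$-Lipschitz. Also $\psi_s(r)\ge sr/2$ for $r\ge s/L$.

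\paragraph{Part (b).} Take $s=5\epsilon/R\le LR/2$ and $f(x)=\psi_s(\|x-Rv\|)$, with exact gradients and $v$ uniform on $\{\pm d^{-1/2}\}^d$. If $\Delta(x)\le\epsilon$, then $\|x-Rv\|\le R/2$. This forces $x\ne0$ and $\ip v{x/\|x\|}\ge\sqrt3/2$.

Under pure-noise replies the output is independent of $v$, so by (F4) it succeeds with probability at most $e^{-3d/8}$. In Lemma~\ref{l:com} we have $V_K\le Ks^2/\sigma_\omega^2\le d/8$. The true success probability, averaged over $v$, is therefore at most $e^{-d/8}<9/10$.

\paragraph{Part (c).} Take $s=\min\{LR,B/32\}$, $p=B/(16\Lambda)$ and $f^\pm(x)=\psi_s(|\ip x{e_1}\mp R|)$. If the true gradient at $x$ is $ge_1$, let the stochastic gradient $X$ take each of the values
\[
\big(\Lambda+2\max\{g,0\}/p\big)e_1\qquad\text{and}\qquad-\big(\Lambda+2\max\{-g,0\}/p\big)e_1
\]
with probability $p/2$, and the value $0$ otherwise. Each of these fields is the gradient of a function of $\ip x{e_1}$. We have $\EE X=ge_1$ and $\|X\|\le2\Lambda$, so $(\EE\|X-\EE X\|^\alpha)^{1/\alpha}\le4\Lambda p^{1/\alpha}\le\sigma$.

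After clipping, the three values are $\lambda e_1$, $-\lambda e_1$ and $0$, with probabilities that depend on neither the query nor the problem. The output thus has the same law for $f^+$ and $f^-$. Both functions have minimum $0$, and $f^++f^-\ge2\psi_s(R)\ge sR>2\epsilon$ everywhere. So the method fails on one of them with probability at least $1/2$.

\paragraph{Part (d).} Use the function from (b), and put $p=(2s/\sigma)^{\alpha/(\alpha-1)}\le1$. Let $f_\xi=f/p$ with probability $p$, and $f_\xi=0$ otherwise. The central $\alpha$-th moment of the gradient is at most $(2sp^{1/\alpha-1})^\alpha=\sigma^\alpha$.

At any level, a normalized reply has conditional law $(1-p)\mathcal N(0,\mu^2I)+p\,\mathcal N(u,\mu^2I)$ with $\|u\|\le1$. Under pure noise, its likelihood ratio has second moment
\[
1+p^2\big(e^{\|u\|^2/\mu^2}-1\big)\le e^{2p^2/\mu^2},
\]
because $\mu\ge1$. The likelihood ratio of the whole transcript therefore has second moment at most $e^{2Kp^2/\mu^2}\le e^{d/8}$. As in (b), the Cauchy--Schwarz inequality bounds the success probability by $e^{-d/8}<9/10$. \qed

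\subsection{Proof of Proposition~\ref{p:sgd}}

Suppose first that $S\ge N^2$. Then $K\le\mu^2dS/200$ for small $c_1$. The proof of part (b) applies to each iterate, and a union bound gives success probability at most $(K+1)e^{-d/8}\le1/2$.

Now suppose that $S<N^2$, so $K\le2c_1\mu^2dN^2$. Write $x=(a,w)\in\R\times\R^{d-1}$. Take $s=5\epsilon/R$, $f(x)=\psi_s(|a|)+L\|w\|^2/2$ with exact gradients, and $x^0=(R,0)$. Put $h=\gamma\lambda$, $m=\lfloor\mu^2d/4\rfloor\ge\mu^2d/8$ and $n_t=\min\{t,m\}$.

Fix $1\le t\le K$. Let $\QQ$ be the law under which the last $n_t$ replies before time $t$ are pure noise. Under $\QQ$, the vector $w^t/(h\mu\sqrt{n_t})$ is, given the earlier replies, a shifted standard Gaussian. Applying (F2) with parameter $-4$ gives
\[
\QQ\{\|w^t\|^2\le h^2\mu^2n_td/100\}\le e^{d/25}3^{-(d-1)}\le e^{-d/2}.
\]
In Lemma~\ref{l:com} we have $V_t\le d/4$. Hence, except with probability $Ke^{-d/8}$,
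\begin{equation}\label{inflate}
\|w^t\|\ge h\mu\sqrt{n_td}/10\qquad\text{for all }1\le t\le K.
\end{equation}
Let $T_0=200R^2/(h^2\mu^2d)$. By Kolmogorov's inequality, except with probability $12800/d$, the accumulated noise in the coordinate $a$ has absolute value at most $R/8$ for all $t\le T_0$. For large $C_1$, both events hold with probability at least $1/2$.

On these events, suppose that $\Delta(x^t)\le\epsilon$ for some $t\le K$. Then $|a^t|\le R/2$, so $t\ge1$. By \eqref{inflate}, $h^2\mu^2n_td\le200R^2/N^2$. For small $c_1$ this gives $h\le R/8$. It also gives $t\le T_0$, since $t\le n_t(1+K/m)\le n_tN^2$.

The clipped gradient moves $a$ by at most $h$ in the first step. By \eqref{inflate}, its total contribution in the later steps is at most
\[
\sum_{r=1}^K\frac{hs}{L\|w^r\|}\le\frac{10s}{L\mu\sqrt d}\Big(2\sqrt m+\frac K{\sqrt m}\Big)\le\frac{50R}{N^2}\Big(1+\frac{3K}{\mu^2d}\Big)\le350c_1R\le\frac R8.
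\]
Thus $a^t\ge5R/8$, which contradicts $|a^t|\le R/2$. \qed

\end{document}
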